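# The Number of Averages Needed by Deterministic Distance-Based Byzantine Defenses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—FABA and VBOR, two defenses of Xia, Tao and Li, examine the uploaded gradients only through averages and distances to a center. With $f$ Byzantine workers among $n>2f$, FABA takes $f+1$ averages and VBOR takes two. We study how far this tradeoff can be improved by deterministic rules that make $K$ weighted-sum queries and $Q$ distance queries, in dimension at least $(K+1)(f+1)+Q$. Let $\alpha=f/n$ and let $R$ be the initial distance to the honest mean. First, for $1\le K\le f/100$, every such rule has error at least $(\alpha/(700K))^K R$ on some input whose honest gradients are all equal. For $\alpha$ bounded away from $1/2$, a repeated median-based variant of VBOR has error at most $(O(\alpha)/K)^K R$ above a noise floor of optimal order. The best rate in this range is therefore factorial in $K$. Second, keeping the error within a multiple of the honest spread under every attack requires at least $\lceil f/2\rceil+1$ sums, and $f/2+\log_2 f+3/2$ sums suffice. Asymptotically, the count of FABA can be halved and no more.

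**Index Terms**—Byzantine Attacks, Robust Aggregation, Query Complexity, Lower Bounds

## 1 Introduction

In distributed training, a parameter server combines the gradients of $n$ workers. One faulty worker can move their average anywhere [2], so the server needs a robust aggregation rule. The rule runs at every training step on very long vectors, and its cost matters.

Xia, Tao and Li [1] proposed two rules at opposite ends of this cost scale. FABA deletes the gradient farthest from the current mean, recomputes the mean, and repeats until $f$ gradients are gone. VBOR makes one pass and averages the gradients within one standard deviation of the mean. Both use only two operations: forming an average, and measuring all distances to a point. This raises two questions. What is the best accuracy between the two extremes? How many of the averages in FABA are necessary?

Other defenses use the same operations. Pillutla et al. [3] approximate the geometric median by reweighted averages, each of which costs a round of secure aggregation. For $\alpha\le0.1$ and i.i.d. honest gradients, the centered clipping of Karimireddy et al. [4] multiplies the initial squared error by $O((9.7\alpha)^K)$ in $K$ steps, up to a noise floor. Gaucher et al. [5] give a self-tuned version for $\alpha<1/3$. Narayanan [6] repeatedly averages the points in a ball and obtains a contraction for every honest majority. These three contraction arguments gain a fixed factor per step. Repeated trimming is also classical in robust statistics [7], and superlinear convergence is known for it in regression with random or mixture corruptions [8].

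On the negative side, Peng et al. [9] and Allouah et al. [10] bound the noise floor of every rule, regardless of its cost. Otsuka et al. [11] rule out a single average of a fixed function of the gradients. The query lower bound of [6] concerns general metric spaces, where averaging is unavailable. We know of no earlier lower bound for many adaptive averages combined with exact Euclidean distances.

Our contributions are as follows. Both lower bounds are for deterministic rules in large dimension, as specified in Definition 1.

- We analyze MBOR, a Median Based Outlier Removal rule. For every $\alpha<1/2$, it multiplies the initial error by at most $\big(8\alpha/((1-2\alpha)K)\big)^K$ in $K$ steps, until it reaches a noise floor (Theorem 1). This is asymptotically faster than any geometric rate.
- We prove that no rule guarantees a factor below $(\alpha/(700K))^K$ when $1\le K\le f/100$ (Theorem 2). The rule may use signed weights, arbitrary centers, worker identities and unlimited computation.
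- We show that $(1/2+o(1))f$ sums are necessary and sufficient for an error proportional to the honest spread under unbounded attacks (Theorems 3 and 4). The upper bound applies the deletion step of FABA to groups of four.

## 2 Problem Definition and Analysis

In this section we define the model and the attack behind both lower bounds.

### 2.1 Problem Definition

Let $f\ge1$, $n>2f$, $\alpha=f/n$ and $\delta=1-2\alpha$. The uploaded gradients $g_1,\dots,g_n\in\mathbb R^d$ stay fixed during one aggregation. An unknown set $H$ of $n-f$ workers is honest, and the other gradients are arbitrary. Write
$$\mu=\frac1{n-f}\sum_{i\in H}g_i,\qquad z_i=\|g_i-\mu\|,\qquad \epsilon=\max_{i\in H}z_i,\qquad \sigma^2=\frac1{n-f}\sum_{i\in H}z_i^2 .$$
The *error* of an output is its distance from $\mu$. Our algorithms know $n$ and $f$, but not $\epsilon$, $\sigma$ or their initial error.

**Definition 1.** A *sum query* names $w\in\mathbb R^n$ and returns $\sum_iw_ig_i$. A *distance query* names a center $c\in\mathbb R^d$ and returns all $n$ numbers $\|g_i-c\|$. A *$(K,Q)$-rule* is a deterministic adaptive algorithm that makes at most $K$ sum queries and $Q$ distance queries, in any order, and outputs a vector. The dimension is *large* if
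$$d\ge (K+1)(f+1)+Q.$$

FABA with $f$ deletions is an $(f+1,f)$-rule, and VBOR is a $(2,1)$-rule. Running $K$ steps of centered clipping or of Weiszfeld's method is a $(K,K)$-rule. Reading one gradient costs one sum. The inner products of all gradients with a given vector cost two distance queries.

### 2.2 Byzantine Cases

**One attacker masks another.** Let $d=1$ and $n\ge5$. Suppose $n-2$ workers upload $0$ and two upload $X>0$ and $nX$. The mean lies in $[X,1.2X]$ and the standard deviation exceeds $1.9X$. VBOR deletes only $nX$ and outputs $X/(n-1)$, which is unbounded although $\epsilon=0$. Lemma 4 of [1] does not cover this input, because it assumes that every Byzantine gradient passes the test.

**The attackers mask each other in layers.** Against a general rule we use a resisting oracle in the style of Nemirovsky and Yudin [12]. Each gradient is a sum of orthogonal layers, and each sum query uncovers one layer. The difficulty is that a single distance query reveals every norm. The later layers must reproduce those norms exactly, whatever sums are requested.

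Let $w_1,w_2,\dots$ be the sum queries, and let
$$a_i^j=(w_{1,i},\dots,w_{j,i})\in\mathbb R^j .$$
For $B\subseteq[n]$, call $e\in\mathbb R^n$ *$(j,B)$-realizable* if there are Euclidean vectors $y_1,\dots,y_n$ such that
$$\|y_i\|^2=e_i,\qquad \sum_iw_{l,i}y_i=0\ \ (l\le j),\qquad y_i\text{ is the same for all }i\notin B .$$
By scaling and taking orthogonal sums, the realizable vectors form a convex cone. The cone contains $p^2:=(p_i^2)_i$ whenever $\sum_ip_ia_i^j=0$ and $p$ is constant outside $B$.

A *schedule* chooses, for $0\le j\le K$, a set $B_j$ and a vector $b^j\in\mathbb R^n$ depending only on $w_1,\dots,w_j$. With the conventions $B_{K+1}=B_K$ and $b^{K+1}=0$, it must satisfy:

- $\emptyset=B_0\subseteq\dots\subseteq B_K$, $|B_K|\le f$ and $b^0=(R^2,\dots,R^2)$;
- $b^j-b^{j+1}$ is $(j,B_{j+1})$-realizable for $0\le j\le K$.

In particular, $b^K$ has a common value $r_K^2$ outside $B_K$.

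**Lemma 1.** *Fix a schedule and a $(K,Q)$-rule in large dimension. There is an input with $\epsilon=0$ and all $\|g_i\|=R$ on which the error is at least $r_K$. Here $r_K$ is evaluated at the queries made on that input, padded with zero queries if necessary.*

*Proof.* When sum query $j+1$ arrives, choose vectors $y^j_i$ realizing $b^j-b^{j+1}$. At most $f+1$ of them are distinct. We can therefore place this layer in $\mathbb R^d$ orthogonally to all earlier layers and all centers named so far. Answer with $\sum_iw_{j+1,i}\sum_{l\le j}y^l_i$. To a distance query $c$ made after $j$ sums, report the squared distances
$$R^2-2\Big\langle c,\sum_{l<j}y_i^l\Big\rangle+\|c\|^2 .$$
When the rule stops, pad to $K$ sums and place layer $K$ in the same way. Define two inputs
$$g_i^\pm=y_i^0+\dots+y_i^{K-1}\pm y_i^K .$$

The squared norms telescope to $R^2$. Every layer placed after a query is answered is annihilated by that sum or is orthogonal to that center. Hence all answers are correct for both inputs. The same completion shows that every partial transcript comes from an actual input.

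Take $H$ to be any $n-f$ workers outside $B_K$. Both inputs have $\epsilon=0$, and their honest means are $2r_K$ apart. The rule gives the same output on both, so one error is at least $r_K$. □

## 3 MBOR Algorithm Details

In this section we prove matching factorial bounds on the rate of convergence.

### 3.1 Overview

MBOR replaces the standard deviation in VBOR by a slightly enlarged median distance, and repeats the step. It is a close relative of the iterations in [6], [7]; the new part is the rate. An attacker can obstruct a step only if its distance from $\mu$ lies, up to a fixed factor, between the old and new errors. It can do so only once. Thus the $f$ attackers must be divided among the $K$ steps.

Let $\rho(c)$ be the $\lceil n/2\rceil$-th smallest of the distances $\|g_i-c\|$.

**Algorithm 1** MBOR (server side)

**Input:** A center $c_0$ and a number of steps $K\ge1$. **Output:** $c_K$.

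For $j=0,\dots,K-1$:

1. Query the distances to $c_j$, and let $S=\{i:\|g_i-c_j\|\le(1+\delta/2)\rho(c_j)\}$.
2. If $|S|<n-f$, replace $S$ by the $n-f$ workers nearest to $c_j$, breaking ties by index.
3. Let $c_{j+1}$ be the mean of the gradients in $S$.

### 3.2 Convergence Guarantee

Let $Z$ be the sum of the $f$ largest honest deviations $z_i$. By definition and by Cauchy–Schwarz,
$$Z/n\le\min\{\alpha\epsilon,\sqrt\alpha\,\sigma\}.$$
At least $n/2-f=\delta n/2\ge\delta f$ honest distances lie weakly on each side of $\rho(c)$. By the triangle inequality, the workers on one of these sides all have $z_i\ge\big|\rho(c)-\|c-\mu\|\big|$. Therefore
$$\big|\rho(c)-\|c-\mu\|\big|\le\min\{\epsilon,\ Z/(\delta f)\}.\tag{1}$$

**Lemma 2.** *Suppose one step changes the error from $r$ to $r'$. Let $\eta=Z/(\delta^3n)$, and let $t$ count the Byzantine workers with $(2+\delta)r'<z_i\le(2+\delta)r$. If $r'>120\eta$, then $r'<r$ and $r'\le 8tr/(\delta n)$.*

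*Proof.* Let $c$ be the old center, $s=|\rho(c)-r|$, $A=S\setminus H$ and $O=H\setminus S$. Then $|O|\le|A|\le f$, and $fs\le Z/\delta$ by (1).

Each $i\in O$ lies outside the ball of step 1, so
$$z_i\ge(1+\delta/2)(r-s)-r\ge\delta r/2-3s/2 .$$
Summing over $O$ gives
$$|O|\,r\le5Z/\delta^2.\tag{2}$$

Next we claim that
$$\sum_{i\in A}\big(z_i-(2+\delta/2)r\big)_+\le\frac{3Z}{2\delta}.\tag{3}$$
If $S$ is the ball of step 1, each term is at most $3s/2$, and (3) follows. Otherwise $|A|=|O|$. Match each $i\in A$ to a distinct $i'\in O$. Since $i$ is at least as close to $c$ as $i'$, we have $z_i\le2r+z_{i'}$, and the sum is at most $Z$.

If $z_i>(2+\delta)r$, its term in (3) is at least $\delta z_i/6$. The deviations of such workers in $A$ therefore total at most $9Z/\delta^2$. If $c'$ is the new center, then
$$|S|(c'-\mu)=\sum_{i\in A}(g_i-\mu)-\sum_{i\in O}(g_i-\mu).$$
With $u=\min\{r,r'\}$, this yields
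$$|S|\,r'\le(2+\delta)|A|u+3tr+10Z/\delta^2.\tag{4}$$
Now $|S|=n-f+|A|-|O|$ and $n-f-(1+\delta)|A|\ge\delta n/2$. Replacing $r'$ by $u$ in (4) and using (2), we get
$$u\le\frac{6tr}{\delta n}+30\eta.\tag{5}$$

If $r'\ge r$, then $t=0$, and (5) gives $r\le30\eta$. Since $|S|\ge n/2$, (4) then gives $r'\le3r+20\eta\le110\eta$, a contradiction. So $u=r'<r$. Substituting $30\eta<r'/4$ in (5) finishes the proof. □

**Theorem 1.** *For every $n>2f$, every dimension and every input, MBOR started at distance $R$ from $\mu$ satisfies*
$$\|c_K-\mu\|\le\max\left\{\frac{120}{\delta^3}\min\{\alpha\epsilon,\sqrt\alpha\,\sigma\},\ \Big(\frac{8\alpha}{\delta K}\Big)^KR\right\}.$$
*If $K>f$, the second term can be omitted.*

*Proof.* Suppose the final error exceeds $120\eta$. Applying Lemma 2 backwards shows that the error strictly decreased at every step. The intervals defining the counts $t_1,\dots,t_K$ are then disjoint, so $\sum_jt_j\le f$. Each count is positive, which forces $K\le f$. By the AM–GM inequality, the final error is at most
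$$R\prod_{j=1}^K\frac{8t_j}{\delta n}\le R\Big(\frac{8f}{\delta nK}\Big)^K.\qquad\square$$

### 3.3 Lower Bound

Fix $j$ and write $a_i=a_i^j$. For weights $v\in\mathbb R_{\ge0}^n$, let $M(v)=\sum_iv_ia_ia_i^\top$. The *leverage* of worker $i$ is
$$\ell_i(v)=v_i\,a_i^\top M(v)^+a_i=\sup_y\frac{v_i\langle a_i,y\rangle^2}{y^\top M(v)y},\tag{6}$$
where $+$ denotes the pseudoinverse and $0/0=0$. The leverages sum to $\operatorname{rank}M(v)$.

Small leverages let the attackers adjust their norms independently without changing any answered sum. The next lemma is a quantitative form of the coherence criterion of Saunderson et al. [13], and uses their diagonal dominance argument.

**Lemma 3.** *Suppose $\beta\ge0$ is supported on $B$ and all $\ell_i(\beta)\le1/10$. Then every $e$ with $\beta/2\le e\le\beta$ is $(j,B)$-realizable.*

*Proof.* Let $E$ be the support of $\beta$. Let $P$ be the orthogonal projector onto $\{x\in\mathbb R^E:\sum_ix_i\sqrt{\beta_i}\,a_i=0\}$. Then
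$$P_{ii}=1-\ell_i(\beta)\ge0.9,\qquad \sum_{k\ne i}P_{ik}^2=P_{ii}(1-P_{ii})\le0.09 .$$
The continuous map
$$x\mapsto\Big(P_{ii}^{-2}\Big(e_i/\beta_i-\sum_{k\ne i}P_{ik}^2x_k\Big)\Big)_{i\in E}$$
sends $[0,2]^E$ into itself, so it has a fixed point $x$. Set $y_i=\sqrt{\beta_i}\,(\sqrt{x_k}P_{ik})_{k\in E}$ for $i\in E$, and $y_i=0$ otherwise. The fixed point equation says that $\|y_i\|^2=e_i$. The sums vanish by the definition of $P$. □

The main step is to keep the leverages small as queries arrive, using at most $f$ workers in total and never increasing the weight of a worker already used.

**Lemma 4.** *Let $1\le K\le f/100$, $L=5K/f$ and $N=nL$. One can choose nested sets $B_j$ and weights $v^j\ge0$, depending only on $w_1,\dots,w_j$, with $B_0=\emptyset$ and $|B_K|\le f$, such that:*

1. *Outside $B_j$, all weights equal $\theta_j$, where $1=\theta_0\ge\dots\ge\theta_K\ge14^{-2K}$.*
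2. *We have $v_i^{j+1}\le v_i^j$ on $B_j$, and $v_i^{j+1}\le3N\theta_j$ on $B_{j+1}\setminus B_j$.*
3. *For the vectors $a_i=a_i^j$, all $\ell_i(v^j)\le L$, and $\sum_{i\in B_j}v_i^ja_ia_i^\top\succeq M(v^j)/2$.*

The proof is in the Appendix. Note that $L\le1/20$ and $N\ge10$.

**Theorem 2.** *Let $1\le K\le f/100$ and $R>0$. For every $(K,Q)$-rule in large dimension, there is an input with $\epsilon=0$ and all $\|g_i\|=R$ on which the error is at least*
$$\Big(\frac{\alpha}{700K}\Big)^KR .$$

*Proof.* Take the sets and weights of Lemma 4, and define
$$\lambda_j=\frac{8NR^2}{(10N)^{2j}},\qquad r_j^2=\frac{\lambda_j\theta_j}{8N},\qquad b_i^j=\begin{cases}\lambda_jv_i^j,&i\in B_j,\\ r_j^2,&i\notin B_j.\end{cases}$$
Put $r_{K+1}=0$. Properties 1 and 2 give $b^{j+1}\le b^j/4$. In particular, on $B_{j+1}\setminus B_j$ we have $b_i^{j+1}\le3N\theta_j\lambda_{j+1}=0.24\,r_j^2$.

We check that this is a schedule. Fix $0\le j\le K$, and write
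$$v=v^j,\qquad M_B=\sum_{i\in B_j}v_ia_ia_i^\top,\qquad s=\sum_{i\notin B_{j+1}}a_i .$$
Property 3 and Cauchy–Schwarz give
$$M_B\succeq\theta_j\sum_{i\notin B_j}a_ia_i^\top\succeq\frac{\theta_j}{n}ss^\top .$$
So $s$ lies in the range of $M_B$, and $s^\top M_B^+s\le n/\theta_j$. Define
$$p_i=\begin{cases}-v_i\,a_i^\top M_B^+s,&i\in B_j,\\0,&i\in B_{j+1}\setminus B_j,\\1,&i\notin B_{j+1}.\end{cases}$$
Then $\sum_ip_ia_i=0$, so $p^2$ is $(j,B_{j+1})$-realizable. For $i\in B_j$, property 3 and (6) give $v_ia_i^\top M_B^+a_i\le2L$. Hence $p_i^2\le2Nv_i/\theta_j$, that is, $r_j^2p_i^2\le b_i^j/4$.

Let $\beta$ equal $b^j$ on $B_{j+1}$ and zero elsewhere. The bounds above show that
$$e=b^j-b^{j+1}-(r_j^2-r_{j+1}^2)\,p^2$$
satisfies $\beta/2\le e\le\beta$. Also $\beta\le\lambda_jv$ and $M(\beta)\succeq\lambda_jM_B\succeq\lambda_jM(v)/2$. By (6), all $\ell_i(\beta)\le2L\le1/10$. Lemma 3 shows that $e$ is $(j,B_{j+1})$-realizable, and therefore so is $b^j-b^{j+1}$.

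Lemma 1 now gives an error of at least
$$r_K=R\sqrt{\theta_K}\,(10N)^{-K}\ge R\,(140N)^{-K}.$$
Since $N=5K/\alpha$, this is the stated bound. □

### 3.4 Remarks

First, the hard input has initial error exactly $R$ from $c_0=0$, so Theorems 1 and 2 concern the same quantity. The lower bound holds even if the server is told $R$ and that $\epsilon=0$. A norm check does not help, because all norms are equal.

Second, the floor in Theorem 1 has optimal order when $\alpha$ is bounded away from $1/2$. Any rule with error at most $C\epsilon$ on all inputs has $C\ge\min\{\alpha/\delta,1\}$ [9]. Any rule with error at most $C\sigma$ has $C^2\ge\alpha/\delta$ [10].

Third, the two theorems can be solved for $K$. Suppose $\alpha$ is bounded away from $1/2$, $\epsilon=0$ and the dimension is large. The number of sums needed to reduce the initial error by a factor $\Gamma\ge3$ is
$$\Theta\left(\min\left\{f,\ 1+\frac{\ln\Gamma}{\ln(\alpha^{-1}\ln\Gamma)}\right\}\right).$$

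## 4 FABA4 Algorithm Details

In this section we require an error of at most $C\epsilon$ under every attack, as FABA provides, and we find the leading constant in the number of sums.

### 4.1 Overview

Take a group $G$ of four workers. To *test* it, query its mean $m$ and the distances $d_i=\|g_i-m\|$. Let $i^*$ be its farthest member, and let $m_G$ be the mean of the other three. Although $m_G$ is still unknown, the server can compute
$$s_G^2:=\sum_{i\in G\setminus\{i^*\}}\|g_i-m_G\|^2=\sum_{i\in G}d_i^2-\tfrac43d_{i^*}^2 .$$
The same identity holds for any deleted member, so deleting $i^*$ minimizes the scatter of the remaining triple. Consequently,
$$s_G^2>3\epsilon^2\quad\Longrightarrow\quad G\text{ has at least two Byzantine members.}\tag{7}$$

To *open* a tested group, read $g_{i^*}$ with one more sum and compute $m_G=(4m-g_{i^*})/3$. Record both vectors as *candidates*. The server evaluates $\rho$ at every candidate with one distance query.

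**Algorithm 2** FABA4 (server side)

**Input:** $n$ and $f$. **Output:** A candidate with the smallest value of $\rho$.

1. Set $h=f$.
2. While $h\ge2$, process one batch:
   - Test $q=\lceil h/4\rceil$ disjoint groups of previously unused workers.
   - Open them in increasing order of $s_G$. Stop after the first one with $2s_G\ge\rho(m_G)$, or when all are open.
   - Let $k$ count the opened groups with $2s_G<\rho(m_G)$, and subtract $2(q+k)$ from $h$.
3. If $h\ge0$, read $h+1$ unused gradients and record them as candidates.

### 4.2 Error Guarantee

**Theorem 3.** *For every $n>2f$ and every dimension, FABA4 has error at most $7\epsilon$. It uses at most $f/2+\log_2f+3/2$ sums and at most twice as many distance queries.*

*Proof.* At least $2h+1$ workers are always unused. This holds initially, and a batch uses $4q$ workers while lowering $h$ by at least $2q$. Since $4q\le h+3\le2h+1$ for $h\ge2$, all steps can be carried out.

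Each batch at least halves $h$, so there are at most $\log_2f$ batches. A batch uses at most $q+k+1$ sums. The final value of $h$ lies in $[-3,1]$, so the total number of sums is at most
$$\frac{f-h}2+\log_2f+\max\{h+1,0\}\le\frac f2+\log_2f+\frac32 .$$
Each sum is followed by at most two distance queries.

Suppose every candidate has error greater than $5\epsilon$. Consider an opened group, and put $r=\|m_G-\mu\|$. There are two cases.

- If $2s_G<\rho(m_G)$, an honest member of the triple would give $r\le s_G+\epsilon<(r+\epsilon)/2+\epsilon$ by (1). This means $r<3\epsilon$, which is excluded. Worker $i^*$ is also Byzantine, because its gradient is a candidate. So all four members are Byzantine.
- If $2s_G\ge\rho(m_G)$, then $s_G\ge(r-\epsilon)/2>2\epsilon$. By (7) and the order of opening, this group and all unopened groups of the batch have at least two Byzantine members each.

Each batch thus contains at least $4k+2(q-k)=2(q+k)$ Byzantine workers. Hence at most $h$ unused workers are Byzantine at any time. In particular $h\ge0$ at the end, and step 3 reads an honest gradient. This is a contradiction.

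Some candidate therefore has error at most $5\epsilon$. By (1), the selected candidate has error at most $7\epsilon$. □

### 4.3 Lower Bound

We now give a schedule that uses at most two workers per query. It relies on the matroid union theorem [15, Ch. 42]. For a finite family $E$ of vectors, this theorem says that the unions of two linearly independent subfamilies are the independent sets of a matroid, whose rank is
$$\min_{D\subseteq E}\big(|D|+2\operatorname{rank}(E\setminus D)\big).\tag{8}$$
Partitions into independent sets have been used before to control polynomial conditions on finite point sets [16].

**Lemma 5.** *For $K\ge1$, one can choose nested sets $B_j$ and nested subsets $D_j\subseteq B_j$, depending only on $w_1,\dots,w_j$, as follows. Put $V_j=\operatorname{span}\{a_i^j:i\notin D_j\}$. For $j<K$, we have $|B_j|\le2j$, and $B_j\setminus D_j$ is the disjoint union of two bases $I_j,I_j'$ of $V_j$. Moreover, $|B_K|\le2K-1$ and $B_K\setminus D_K$ spans $V_K$.*

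*Proof.* Start with empty sets. Appending a coordinate preserves independence and raises any rank by at most one.

Suppose $j+1<K$, and let $E=[n]\setminus D_j$. Using the vectors $a_i^{j+1}$, extend $I_j\cup I_j'$ to a basis $J$ of the union matroid on $E$. Write $J$ as a disjoint union of independent sets $J_1,J_2$. Since $|J|\le2(\dim V_j+1)$, at most two workers were added.

Let $D$ minimize (8). Then equality holds in
$$|J|=|J\cap D|+|J_1\setminus D|+|J_2\setminus D|\le|D|+2\operatorname{rank}(E\setminus D).$$
So $D\subseteq J$, and both $J_1\setminus D$ and $J_2\setminus D$ are bases of the span of $E\setminus D$. Set $B_{j+1}=D_j\cup J$ and $D_{j+1}=D_j\cup D$.

At the last query, keep $D_K=D_{K-1}$ and extend $I_{K-1}$ to a basis of $V_K$. This adds at most one worker to $B_{K-1}$. □

Define
$$U_j=\Big\{p\in\mathbb R^n:\ \sum_ip_ia_i^j=0,\ \ p=0\text{ on }D_j,\ \ p\text{ constant outside }B_j\Big\}.$$
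Because $B_j\setminus D_j$ spans $V_j$, this space contains a vector equal to $1$ outside $B_j$. Let $e^j$ be the sum of $p^2$ over an orthonormal basis of $U_j$. Then $e^j$ is $(j,B_j)$-realizable and is positive outside $B_j$.

**Lemma 6.** *For $j<K$ and all sufficiently small $t>0$, the vector $e^j-te^{j+1}$ is $(j,B_{j+1})$-realizable.*

*Proof.* Define $U$ like $U_j$, but require constancy only outside $B_{j+1}$. It contains both $U_j$ and $U_{j+1}$. The convex cone $\mathcal C$ generated by $\{p^2:p\in U\}$ consists of $(j,B_{j+1})$-realizable vectors, and it contains $e^j$ and $e^{j+1}$. It suffices to show that $e^j$ is in the relative interior of $\mathcal C$.

Otherwise, a supporting hyperplane gives $\omega\in\mathbb R^n$ with $\langle\omega,e^j\rangle=0$ such that
$$\Omega(p,p')=\sum_i\omega_ip_ip_i'$$
is positive semidefinite and not identically zero on $U$. Each basis vector $p$ used to define $e^j$ has $\Omega(p,p)=0$. By Cauchy–Schwarz, $\Omega$ vanishes on $U_j\times U$.

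Let $S=\{i\in I_j\cup I_j':\omega_i\ne0\}$. Let $Y$ consist of the vectors of $U_j$ supported on $I_j\cup I_j'$. The restrictions $Y_S\subseteq U_S\subseteq\mathbb R^S$ are orthogonal for the nondegenerate form $\sum_{i\in S}\omega_ip_ip_i'$. Hence
$$\dim Y_S+\dim U_S\le|S| .$$
A vector of $Y$ can be prescribed freely on either basis and completed on the other. Thus $\dim Y_S\ge|S|/2$, which forces $Y_S=U_S$. The coordinates in $I_j\cup I_j'$ therefore contribute zero to $\Omega$ on $U$, and
$$\Omega(p,p)=\sum_{i\notin B_j}\omega_ip_i^2\qquad(p\in U).$$

Divide the complement of $B_j$ into classes: the singletons of $B_{j+1}\setminus B_j$, and the complement of $B_{j+1}$. A vector of $U$ can take any prescribed values on these classes, by completion on $I_j$. Semidefiniteness implies that the sum of $\omega_i$ over each class is nonnegative. These sums total zero, as we see from a vector of $U_j$ equal to $1$ outside $B_j$. So they all vanish, and $\Omega$ is zero on $U$. This is a contradiction. □

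**Theorem 4.** *Let $1\le K\le\lceil f/2\rceil$. Every $(K,Q)$-rule in large dimension has positive error on some input with $\epsilon=0$. In particular, it guarantees neither $C\epsilon$ nor $C\sigma$ for any finite $C$, even one depending on $n$ and $d$.*

*Proof.* Lemma 5 gives $|B_K|\le2K-1\le f$. The vector $e^0$ is constant and positive, so $b^0$ is a positive multiple of it. After query $j+1$, take $b^{j+1}$ to be a sufficiently small positive multiple of $e^{j+1}$. By Lemma 6 this is a schedule with $r_K>0$. Apply Lemma 1. □

### 4.4 Remarks

First, one step of MBOR started at the output of FABA4 has error at most $120\alpha\epsilon/\delta^3$, by Theorem 1. For $\alpha$ bounded away from $1/2$, error of the optimal order $\alpha\epsilon$ therefore costs only $f/2+O(\log(2f))$ sums.

Second, Theorem 4 explains the quadratic running time of FABA. Suppose a deterministic rule sees the gradients only through $P$ full distance passes, each centered at a linear combination of gradients, and outputs a linear combination. It is a $(P+1,P)$-rule. In large dimension, a guarantee of $C\epsilon$ forces $P\ge f/2$, and hence at least $nf/2$ distance evaluations.

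## 5 Algorithm Comparison

Table 1 collects the guarantees. They concern one aggregation step, and we report no experiments.

| Rule | Sums | Worst-case error |
|---|---|---|
| VBOR [1] | $2$ | unbounded for $f\ge2$ (Section 2.2) |
| FABA [1] | $f+1$ | at most $\epsilon/\delta$ [1]; at most $2\alpha\epsilon/(1-3\alpha)$ if $\alpha<1/3$ [9] |
| MBOR | $K$ | at most $\max\{120\alpha\epsilon/\delta^3,\ (8\alpha/(\delta K))^KR\}$ |
| FABA4 | at most $f/2+\log_2f+3/2$ | at most $7\epsilon$ |
| Any rule | $1\le K\le f/100$ | at least $(\alpha/(700K))^KR$ with $\epsilon=0$ |
| Any rule | $1\le K\le\lceil f/2\rceil$ | positive with $\epsilon=0$ |

TABLE 1: The last two rows apply to deterministic $(K,Q)$-rules in large dimension.

The lower bounds also apply to a randomized rule whose random bits are known to the attackers, since fixing the bits makes it deterministic. They do not cover private randomness. They also do not cover rules that inspect every coordinate of every gradient, such as the coordinate-wise median. Those rules can be simulated with $d+1$ distance queries, which violates the dimension condition. Our results are therefore bounds in the query model and do not bound unrestricted running time.

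## 6 Conclusion

We studied deterministic defenses built from weighted sums and distances in high dimension. For $\alpha$ bounded away from $1/2$ and $1\le K\le f/100$, the best factor by which $K$ sums shrink the initial error is $(\Theta(\alpha)/K)^K$. A repeated variant of VBOR attains it. An error proportional to the honest spread under all attacks takes $(1/2+o(1))f$ sums, half the number used by FABA.

Three gaps remain. We have not determined the constant in the factorial rate or its behavior as $\alpha\to1/2$. For $f/100<K\le\lceil f/2\rceil$, we prove only that the error is positive. Theorems 3 and 4 differ by an additive $O(\log f)$.

## Appendix: Proof of Lemma 4

We use two operations on the weights. The first refines the coherence-reducing reweighting of Cohen et al. [14]. We include a proof because we need its equality and rank statements.

**Lemma 7 (balancing).** *For $v\ge0$ and $L>0$, there is $0\le v'\le v$ such that all $\ell_i(v')\le L$, with equality whenever $0<v_i'<v_i$, and*
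$$L\,|\{i:v_i'=0<v_i\}|\le\operatorname{rank}M(v)-\operatorname{rank}M(v').$$

*Proof.* Start with the support $E$ of $v$. While some nonempty $S\subseteq E$ satisfies
$$\operatorname{rank}E-\operatorname{rank}(E\setminus S)\ge L|S|,$$
set its weights to zero and remove it from $E$. The remaining weights will stay positive, so the rank statement follows. If $E$ becomes empty, we are done. Otherwise there is $L'<L$ such that removing any $S\subseteq E$ lowers the rank by at most $L'|S|$.

Work in the span of the remaining vectors. For $x\in\mathbb R_{\ge0}^E$, put
$$F(x)=\ln\det\Big(\sum_{i\in E}v_i\exp(-x_i)\,a_ia_i^\top\Big)+L\sum_{i\in E}x_i ,$$
where an empty determinant is $1$. Choose a basis $J$ greedily in increasing order of $x_i$. For each $t\ge0$, the number of its members with $x_i>t$ equals the rank lost by removing $\{i:x_i>t\}$. Integrating over $t$ gives $\sum_{i\in J}x_i\le L'\sum_{i\in E}x_i$.

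Keep only the terms of $J$ in the determinant. Since there are finitely many bases, we obtain $F(x)\ge(L-L')\sum_ix_i-C$ for a constant $C$. So $F$ attains its minimum. At a minimizer, set $v_i'=v_i\exp(-x_i)$. The derivative $\partial F/\partial x_i=L-\ell_i(v')$ is nonnegative, and it vanishes when $x_i>0$. □

The second operation adds one worker to $B$. We measure its progress by a potential. Let
$$\psi(x)=\begin{cases}x-x^2/(2L),&0\le x\le L,\\ L/2,&x\ge L,\end{cases}\qquad
\Psi=\sum_{i\in B:\,v_i>0}\psi(\ell_i(v))+\frac L2\,|\{i\in B:v_i=0\}| .$$
The function $\psi$ is nondecreasing, and its derivative is $(1/L)$-Lipschitz. Also $\psi(x)\le x$ everywhere, and $\psi(x)\ge x/2$ on $[0,L]$.

**Lemma 8 (recruiting).** *Suppose all leverages are at most $L\le1/20$, all weights outside $B$ equal $\theta>0$, and $T:=\sum_{k\notin B}\ell_k(v)\ge1/2$. One can raise $\Psi$ by at least $L/5$ by adding one worker to $B$ and changing the weights as follows. The old weights in $B$ stay fixed. The new member receives a positive weight at most $(1+2nL)\theta$. All other weights are multiplied by a common factor in $[1-L,1]$.*

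*Proof.* Write $\ell_k=\ell_k(v)$ and $\gamma=L/(2T)\le L$. Choose $i\notin B$ with probability
$$\pi_i=\frac12\Big(\frac{\ell_i}T+\frac1{n-|B|}\Big).$$
Multiply every weight outside $B$ by $1-\gamma$. Then add $\gamma\theta/\pi_i\le2nL\theta$ to the weight of $i$, and put $i$ in $B$. It suffices to show that the expected gain in $\Psi$ is at least $L/5$.

On the range of the old matrix $M=M(v)$, put $u_k=M^{-1/2}\sqrt{v_k}\,a_k$. Then $\sum_ku_ku_k^\top=I$ and $\|u_k\|^2=\ell_k$. In these coordinates the new matrix is $I+\Delta$, where
$$\Delta=\frac\gamma{\pi_i}u_iu_i^\top-\gamma\sum_{k\notin B}u_ku_k^\top .$$
The two positive semidefinite terms have traces $x_i:=\gamma\ell_i/\pi_i\le L$ and $L/2$. Hence
$$\mathbb E\Delta=0,\qquad\mathbb Ex_i=\frac L2,\qquad-\frac L2I\preceq\Delta\preceq LI,\qquad\|\Delta\|_F^2\le\frac{5L^2}4 .$$

For an old member $k$ of $B$, put $\xi_k=u_k^\top\Delta u_k$. Since $(I+\Delta)^{-1}\succeq I-\Delta$, its new leverage is at least $\ell_k-\xi_k\ge0$. Its term in $\Psi$ therefore changes by at least
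$$-\psi'(\ell_k)\xi_k-\frac{\xi_k^2}{2L}.$$
The linear terms have mean zero. The quadratic terms are controlled by
$$\sum_k\xi_k^2\le L\sum_k\|\Delta u_k\|^2\le L\|\Delta\|_F^2 .$$
So the old members lose at most $5L^2/8$ in expectation.

The new member has leverage at least $x_i/(1+L)$ and contributes at least half of this amount. The expected gain is thus at least
$$\frac L{4(1+L)}-\frac{5L^2}8\ge\frac L5 .$$
Fix an outcome that attains this gain. □

*Proof of Lemma 4.* Start with $B=\emptyset$ and all weights equal to $1$. When query $j$ arrives, append its coordinate to the vectors $a_i$ and run the following loop.

1. Apply Lemma 7, and add to $B$ every worker whose weight was lowered.
2. If the total leverage outside $B$ is below $1/2$, record $B_j$ and $v^j$ and stop. Otherwise apply Lemma 8 and return to step 1.

The workers outside $B$ always share one positive weight.

*(Size of $B$.)* By (6), appending a coordinate lowers no leverage, so it does not lower $\Psi$. In step 1, a worker whose weight is unchanged loses no leverage, again by (6). A worker whose weight is lowered ends with the largest possible contribution, $L/2$. Together with Lemma 8, this shows that $\Psi\ge|B|L/5$ after every operation.

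On the other hand, the quantity
$$\operatorname{rank}M(v)+L\,|\{i:v_i=0\}|$$
is an upper bound on $\Psi$. It starts at zero and grows by at most one when a coordinate is appended. Balancing does not increase it, and recruiting leaves it unchanged. Therefore $\Psi\le K$, and $|B|\le5K/L=f$. In particular, there are at most $f$ recruiting steps in total, and every loop terminates.

*(Property 1.)* Only recruiting changes the common weight, and it never increases it. Thus
$$\theta_K\ge(1-L)^f\ge\exp\Big(-\frac{Lf}{1-L}\Big)\ge\exp\Big(-\frac{100K}{19}\Big)\ge14^{-2K}.$$

*(Property 2.)* The weight of a worker already in $B$ never increases. A worker added after query $j+1$ enters with weight at most $(1+2N)\theta_j\le3N\theta_j$.

*(Property 3.)* When the loop stops, the weights have just been balanced, so all leverages are at most $L$. In the coordinates used in Lemma 8, the matrix $\sum_{k\notin B}u_ku_k^\top$ has trace below $1/2$. Hence $\sum_{k\in B}u_ku_k^\top\succeq I/2$, as required. □
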